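# Sparse Sharing in Online Multitask Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

On a connected graph of $K$ tasks, the multitask Perceptron changes all $K$ weight vectors at every mistake. We ask what is lost if each task may read and write only $s$ vectors of a common pool, through fixed linear coefficients. The price is the factor by which the complexity term of the hinge-loss mistake bound must grow.

Over weighted task graphs, the worst-case price is $K^{1/s}$ up to factors polynomial in $s$. Thus it is $\Theta(K^{1/s})$ for every fixed $s$, and a hierarchy of depth $s$ attains it. For every fixed $\varepsilon>0$, the price $1+\varepsilon$ is achievable on all graphs with $s=O(\log K)$, and some graphs need $s=\Omega(\log K)$ for any constant price. For general positive definite interaction matrices, a constant price can require $s=\Omega(K)$. The lower bounds concern the mistakes actually made by Perceptrons of this form, on sequences that need not be separable.

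## 1 Introduction

Learners that help each other must spend time doing so. In the multitask Perceptron of Cavallanti, Cesa-Bianchi and Gentile [1], a mistake on task $i$ moves the weight vector of task $j$ at rate $(A^{-1})_{ji}$, where $A$ is an interaction matrix. If $A$ comes from a connected graph on the tasks, all these rates are positive, however few edges the graph has. An update in dimension $d$ then takes order $Kd$ operations.

For the complete graph this expense is avoidable: each task can predict with the sum of a private vector and a global one [2, 3], so that a round involves only two vectors. In this paper we determine how far this economy extends. We allow any pool of weight vectors, and let each task use at most $s$ of them with coefficients of our choice. Let $\rho_s(K)$ be the factor lost in the mistake bound of [1] by the best such design, on the worst weighted graph. We prove that

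$$\frac{K^{1/s}}{2^{12}(s+1)^4}\;\le\;\rho_s(K)\;\le\;18\,s^2K^{1/s}.$$

We also prove that, for each fixed $\rho>1$, the least $s$ with $\rho_s(K)\le\rho$ is $\Theta(\log K)$. In particular, once the design has been computed, every graph admits rounds of cost $O(d\log K)$ with an essentially unchanged mistake bound.

Our algorithms use the linear multitask kernels of [4]. Earlier work on the efficiency of such methods restricts other resources, such as the number of stored examples [5] or the pairs of tasks allowed to communicate [6]. Reductions from graphs to trees give fast algorithms for predicting one binary label per vertex [7, 8], with bounds in terms of cut size. Among numerical methods, multilevel preconditioners [9] have the access pattern we seek but need a hierarchy of meshes. Sparsified Cholesky factorizations [10] exist for all graphs, but applying them takes time linear in $K$. Räcke's decompositions [11] control congestion, whereas we must control a quadratic form. None of these works gives the trade-off above.

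In Section 3 we define the algorithm and show that the mistake bounds it obeys are characterized exactly by a matrix inequality. In Section 4 we build the hierarchies of depth $s$. In Section 5 we obtain the price $1+\varepsilon$. Reaching the optimal order $\log K$ there requires a rounding lemma that combines a sure spectral lower bound with Poisson upper tails, which may be useful elsewhere. Section 6 contains the lower bounds. The techniques we borrow are credited where they are used.

## 2 Learning protocol and notation

We use the protocol of [1] with $K\ge2$ tasks. In round $t$ an adversary presents a task $i_t$ and a unit vector $x_t\in\mathbb R^d$. The learner predicts a sign and then sees the label $y_t\in\{-1,+1\}$. We set $\mathrm{SGN}(0)=+1$.

Let $\mathcal M$ be the set of mistaken rounds and $m=|\mathcal M|$. For reference vectors $u=(u_1,\dots,u_K)$ and a symmetric positive definite $K\times K$ matrix $A$, write

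$$\mathcal L(u)=\sum_{t\in\mathcal M}\big[1-y_tu_{i_t}^\top x_t\big]_+,\qquad \|u\|_A^2=\sum_{i,j}A_{ij}u_i^\top u_j,\qquad c_A=\max_i (A^{-1})_{ii}.$$

The multitask Perceptron with matrix $A$ satisfies

$$m\le \mathcal L(u)+H+\sqrt{H\,\mathcal L(u)}\tag{1}$$

with $H=c_A\|u\|_A^2$. This quantity does not change when $A$ is rescaled.

We call $A$ a *graph matrix* if, in addition, its off-diagonal entries are nonpositive and its row sums are nonnegative. Examples are the matrices $I+bL$, where $b\ge0$ and $L$ is the Laplacian of a weighted graph. These include all the specific interaction matrices of [1, Section 3].

Add a node $0$, put $\omega_{ij}=-A_{ij}$ for distinct tasks, and let $\omega_{i0}=\omega_{0i}$ be the $i$-th row sum. With the convention $f_0=0$ for every $f\in\mathbb R^K$,

$$(Af)_i=\sum_{j\ne i}\omega_{ij}(f_i-f_j),\qquad f^\top Af=\sum_{0\le i<j\le K}\omega_{ij}(f_i-f_j)^2 .$$

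We use the following standard facts.

- The inverse of a graph matrix is entrywise nonnegative.
- Principal submatrices of graph matrices are graph matrices.
- The Schur complement $A^{(S)}=((A^{-1})_{SS})^{-1}$ is a graph matrix, and $f_S^\top A^{(S)}f_S\le f^\top Af$.

Throughout, $\preceq$ is the positive semidefinite order.

## 3 The shared Perceptron algorithm

The algorithm is described in Figure 1. We say that $P$ is *$s$-sparse* if each of its rows has at most $s$ nonzero entries. A round then takes $O(sd)$ operations.

> **Parameters:** a real $K\times N$ sharing matrix $P$.
>
> **Initialization:** $v_1=\dots=v_N=0\in\mathbb R^d$.
>
> For $t=1,2,\dots$
>
> 1. Receive $i_t$ and $x_t$.
> 2. Predict $\hat y_t=\mathrm{SGN}\big(\sum_kP_{i_tk}\,v_k^\top x_t\big)$ and receive $y_t$.
> 3. If $\hat y_t\ne y_t$, add $P_{i_tk}\,y_tx_t$ to $v_k$ for each $k$ with $P_{i_tk}\neq0$.
>
> *Figure 1: The shared Perceptron algorithm.*

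The predictions depend on $P$ only through $M=PP^\top$, and $M=A^{-1}$ gives the multitask Perceptron.

Call $P$ *$\rho$-competitive with $A$* if the algorithm satisfies (1) with $H=\rho\,c_A\|u\|_A^2$ for every dimension, every finite sequence and every $u$. Let $\rho_s(A)$ be the infimum of such $\rho$ over all $s$-sparse $P$. Let $\rho_s(K)$ be the supremum of $\rho_s(A)$ over graph matrices of order $K$.

**Theorem 1** *Let $A$ be symmetric positive definite. If*

$$PP^\top\succeq A^{-1}\qquad\text{and}\qquad\max_i\,(PP^\top)_{ii}\le\rho\,c_A,\tag{2}$$

*then $P$ is $\rho$-competitive with $A$. Conversely, if $P$ is $\rho$-competitive with $A$, then (2) holds after the rows of $P$ are multiplied by suitable positive numbers.*

**Remark** The first half is the usual Perceptron analysis. The second says that no better analysis exists, so obstructions to (2) are obstructions for the algorithm itself. It also shows that $\rho\ge1$ always.

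**Proof:** Assume (2). Let $U$ be the $d\times K$ matrix with columns $u_i$, and put $V=UM^{-1}P$. Then $VP^\top=U$ and $\|V\|_F^2=\mathrm{tr}(UM^{-1}U^\top)\le\|u\|_A^2$. Each mistake increases the squared Frobenius norm of $W=[v_1,\dots,v_N]$ by at most $\rho c_A$. Hence

$$m-\mathcal L(u)\le\langle V,W\rangle\le\sqrt{Hm},$$

which implies (1).

For the converse, let $P$ be $\rho$-competitive, and let $w_i=\sum_kP_{ik}v_k$.

*Step 1: $M$ is invertible.* Suppose $P^\top z=0$ with $z\neq0$, and take $d=1$. Since $\sum_iz_iw_i=0$ at all times, there is always a task with $z_i\ne0$ and $z_iw_i\le0$. The example $x=-\mathrm{SGN}(z_i)$, $y=-1$ causes a mistake on that task. The reference $u_i=\mathrm{SGN}(z_i)$ has no loss on any such example. Repeating this indefinitely contradicts (1).

*Step 2: normalization.* Join $i$ and $j$ when $M_{ij}\ne0$. Within each connected component, multiply the rows of $P$ by a common factor so that the longest has norm $1$. This changes no prediction.

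For the analysis, let $\phi_1,\dots,\phi_K$ be a basis of $\mathbb R^K$ whose Gram matrix is the new $M$. Let $\Pi_i$ be the orthogonal projection onto $\phi_i$. Take $d=K+1$, and represent the state by $W=\sum_{t\in\mathcal M}y_tx_t\phi_{i_t}^\top$, so that $w_i=W\phi_i$. For any unit vector $z\perp w_i$, the example $(-z,-1)$ on task $i$ is a mistake and adds $z\phi_i^\top$ to the state.

Call a $d\times K$ matrix $W$ of unit Frobenius norm *reachable* if, as $T\to\infty$, some sequence of $T+o(T)$ such steps ends in the state $\sqrt T\,W+o(\sqrt T)$. The reachable set is closed, by a diagonal argument.

*Step 3: every $W$ of unit norm is reachable.* Different components span orthogonal subspaces and can be treated one after the other. It therefore suffices to consider one component, with span $E$, and matrices $W$ whose rows lie in $E$.

Making $T$ steps on a task with $\|\phi_i\|=1$ produces $a\phi_i^\top$ with $\|a\|=\sqrt T$. Rotating the instances gives $a$ any desired direction, so the reachable set is nonempty. For every orthogonal $d\times d$ matrix $Q$ and every $i$ in the component, this set is invariant under

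$$W\mapsto QW\qquad\text{and}\qquad W\mapsto QW\Pi_i+W(I-\Pi_i).\tag{3}$$

For the first map, apply $Q$ to all instances. For the second, we may assume $W\phi_i\ne0$, so that the current $w_i$ has length $\Theta(\sqrt T)$. Make further steps on task $i$ within a plane containing $w_i$ and its image under $Q$. Each step turns $w_i$ by an angle $\Theta(T^{-1/2})$, increases $\|w_i\|^2$ by at most $1$, and leaves the state unchanged on $\phi_i^\perp$. After $O(\sqrt T)$ steps, $w_i$ is within $O(1)$ of that image.

The maps (3) are linear isometries, and the inverse of each is again of this form. The closure of the group they generate is compact and preserves the reachable set. We show that it has a single orbit on the unit-norm matrices with rows in $E$.

In any orbit, choose $W$ minimizing $\|\Omega\|_F$, where $\Omega=W^\top W$. Since $d>K$, some $Q$ sends $W\phi_i$ to a vector orthogonal to the range of $W$. The second map in (3) then replaces $\Omega$ by

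$$\Pi_i\Omega\Pi_i+(I-\Pi_i)\Omega(I-\Pi_i).$$

By minimality, $\Omega$ commutes with $\Pi_i$. So every $\phi_i$ of the component is an eigenvector of $\Omega$. Nonorthogonal eigenvectors have equal eigenvalues, hence $\Omega$ is the projection onto $E$ divided by $\dim E$. Two matrices with the same $\Omega$ differ by an orthogonal left factor, so there is only one orbit.

*Step 4: conclusion.* Fix $f\ne0$ with $\|f\|_\infty\le1$ and a unit vector $e$. Put $u_i=f_ie$, and define $g$ by $\phi_i^\top g=f_i$, so that $\|g\|^2=f^\top M^{-1}f$.

No hinge is truncated for this $u$, so $m-\mathcal L(u)=e^\top Wg$ in state $W$. Reaching $eg^\top/\|g\|$ gives

$$m=T+o(T),\qquad m-\mathcal L(u)=\|g\|\sqrt T+o(\sqrt T).$$

As $T\to\infty$, (1) yields $f^\top M^{-1}f\le H=\rho c_Af^\top Af$. Thus $\rho c_AM\succeq A^{-1}$, and multiplying $P$ by $\sqrt{\rho c_A}$ gives (2). ∎

## 4 Hierarchies of bounded depth

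Our first construction arranges the tasks in a rooted forest. Each task owns one vector and predicts with the sum of the vectors on its path to the root. On a mistake it adds $y_tx_t$ to each of them.

**Theorem 2** *For every graph matrix $A$ and every integer $s\ge1$, there is such a forest, with at most $s$ tasks on each path, that is $18s^2K^{1/s}$-competitive with $A$.*

**Remark** The forest need not be a subgraph of the task graph. Its levels shrink by the factor $K^{1/s}$, as do the nested samples of Thorup and Zwick [12]. Here hitting times and harmonic measure take the place of distances.

We use a theorem of Marcus, Spielman and Srivastava [13, Theorem 1.4]. Let $\xi_i$ be finitely many independent, finitely supported random vectors with $\sum_i\mathbb E\,\xi_i\xi_i^\top\preceq I$ and $\mathbb E\|\xi_i\|^2\le\delta$. Then some outcome has $\sum_i\xi_i\xi_i^\top\preceq(1+\sqrt\delta)^2I$. The theorem is stated there with the expectations summing to $I$; the present form follows by adding short deterministic vectors.

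**Lemma 3** *Let $A$ be a graph matrix of order $n$ with $c_A\le1$, and let $B\ge1$. There are a set $S$ of fewer than $n/B$ tasks and a map $\pi$ from the remaining tasks to $S\cup\{0\}$ such that, for all $f$,*

$$\sum_{i\notin S}(f_i-f_{\pi(i)})^2\le18B\,f^\top Af.$$

**Proof:** Put $\tau=4B$. For a set $S$ with complement $U$, let $G_S$ be $(A_{UU})^{-1}$ padded with zeros, and let $\theta$ be its largest row sum.

*Choice of $S$.* Start from $S=\emptyset$. While $\theta>\tau$, add to $S$ a task $i$ whose row sum is $\theta$. The update is

$$G_{S\cup\{i\}}=G_S-G_Se_ie_i^\top G_S/(G_S)_{ii}.$$

Thus no entry increases, and $(G_S)_{ii}\le1$ throughout. The nonnegative quantity $\mathbf 1^\top G_S\mathbf 1$ is at most $n\theta$, and the update lowers it by at least $\theta^2$. Hence fewer than $2n/(2^j\tau)$ steps are made with $\theta\in(2^j\tau,2^{j+1}\tau]$. Summing over $j\ge0$ gives $|S|<4n/\tau=n/B$.

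*Choice of $\pi$.* Independently for each $i\in U$, start a random walk at $i$ with transition probabilities proportional to the weights $\omega$. Let $\pi(i)$ be the first node of $S\cup\{0\}$ that it visits.

Given $f$, let $\bar f$ equal $f$ on $S$, and put $\bar f_i=\mathbb Ef_{\pi(i)}$ on $U$. Then $A\bar f$ vanishes on $U$, and $g=f-\bar f$ vanishes on $S$. Therefore

$$f^\top Af=g^\top Ag+\bar f^\top A\bar f,\qquad \mathbb E(f_i-f_{\pi(i)})^2=g_i^2+\sigma_i,$$

where $\sigma_i$ is the variance of $f_{\pi(i)}$. The matrix $G_S$ is nonnegative with row sums at most $\tau$, so $\|g\|^2\le\tau\,g^\top Ag$.

Extend $\sigma$ by zero on $S$, so that $\sigma=\overline{f^2}-\bar f^{\,2}$. For $i\in U$,

$$(A\sigma)_i=\sum_j\omega_{ij}(\bar f_j^2-\bar f_i^2)=\sum_j\omega_{ij}(\bar f_j-\bar f_i)^2,$$

where the second equality uses $(A\bar f)_i=0$. Since $\sigma=G_SA\sigma$, we get $\sum_i\sigma_i\le2\tau\,\bar f^\top A\bar f$.

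With $b_i=e_i-e_{\pi(i)}$ and $e_0=0$, we have shown that $\sum_i\mathbb E\,b_ib_i^\top\preceq2\tau A$. Also $b_i^\top A^{-1}b_i\le2$, because $A^{-1}$ is nonnegative and $c_A\le1$. Apply the quoted theorem to $\xi_i=(2\tau A)^{-1/2}b_i$ with $\delta=1/\tau$. Some outcome satisfies

$$\sum_ib_ib_i^\top\preceq2(\sqrt\tau+1)^2A\preceq18BA.\qquad ∎$$

**Proof of Theorem 2:** Scale $A$ so that $c_A=1$. Put $B=K^{1/s}$ and $S_0=\{1,\dots,K\}$. Obtain $S_j$, and the parents of the tasks in $S_{j-1}\setminus S_j$, by applying Lemma 3 to $A^{(S_{j-1})}$. Since $|S_j|<K/B^j$, the set is empty after at most $s$ stages. Adding the stages gives

$$\sum_{i=1}^K(f_i-f_{\pi(i)})^2\le18sB\,f^\top Af.\tag{4}$$

Let $R_{ik}=1$ if $k$ is $i$ or a task that is an ancestor of $i$, and let $R_{ik}=0$ otherwise. Each row of $R$ has at most $s$ ones, and $(R^{-1}f)_i=f_i-f_{\pi(i)}$. So (4) says that $18sB\,RR^\top\succeq A^{-1}$. Theorem 1 applies to $P=\sqrt{18sB}\,R$, which makes the same predictions as $R$. ∎

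The appeal to [13] is the only nonconstructive step. By the matrix Chernoff inequality [14], the random $\pi$ of Lemma 3 satisfies its conclusion with $O(B+\log K)$ in place of $18B$, with probability at least $1/2$. A forest with price $O(s^2(K^{1/s}+\log K))$ can therefore be found with an expected polynomial number of arithmetic operations.

## 5 Logarithmic sharing

Theorem 2 never gives a price below order $\log^2K$. We now remove that loss by allowing overlapping groups of tasks with graded coefficients.

**Theorem 4** *For every graph matrix $A$ and every $\varepsilon\in(0,1]$, there is an $O(\varepsilon^{-10}\log K)$-sparse matrix $P$ that is $(1+\varepsilon)$-competitive with $A$. The implied constant is absolute.*

We first find a large family of candidate columns and then sample from it. In this section $c_A=1$, $\varepsilon\le1/4$ and $\Lambda=\ln(4K)$, and all implied constants are absolute. For $q\in\mathbb R^K$ define

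$$\kappa(q)=q^\top Aq+\Lambda\|q\|_\infty^2,\qquad \mathrm{cost}_i(q)=q_i^2+\frac{\varepsilon^8}{\Lambda}\,\kappa(q)\,\mathbb 1\{q_i\neq0\}.$$

The vector $q$ will be sampled at a rate proportional to $\kappa(q)$. The two terms of the cost thus account for the length and for the sparsity of row $i$.

### 5.1 Slicing the heat kernel

**Lemma 5** *There is a finite family $\mathcal Q$ of nonzero vectors such that $\sum_{q\in\mathcal Q}qq^\top\succeq(1-\varepsilon)A^{-1}$ and $\sum_{q\in\mathcal Q}\mathrm{cost}_i(q)\le1+O(\varepsilon)$ for every task $i$.*

The proof uses the dyadic truncation method for Sobolev inequalities [15]. It also uses entropy dissipation along a heat flow with freely chosen vertex weights. We take that idea from the work of Gurel-Gurevich, Nachmias and Sachdeva [16] on the localization of electrical flows, a phenomenon established in [17].

**Proof:** The pair $(qq^\top,\mathrm{cost}(q))$ is homogeneous of degree two in $q$. Finite sums of such pairs therefore form a convex cone in a finite-dimensional space. This has two consequences.

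First, we may construct an integral of such pairs, because it equals a finite sum.

Second, the total cost vectors of the families satisfying the matrix inequality form a convex set. By the separating hyperplane theorem, it suffices to find, for each probability vector $\nu$, such a family with

$$\sum_q|q|^2\le1+O(\varepsilon),\qquad\text{where } |q|^2=\sum_i\nu_i\,\mathrm{cost}_i(q).$$

Mixing $\nu$ with an $\varepsilon$ fraction of the uniform distribution, we may assume that $\nu$ is positive. Write $\|q\|_\nu^2=\sum_i\nu_iq_i^2$.

*The heat kernel.* Let $V=\mathrm{diag}(\nu)$ and

$$\tilde A=V^{-1/2}AV^{-1/2},\qquad \Gamma_t=V^{-1/2}e^{-t\tilde A}V^{-1/2}.$$

The matrix $\Gamma_t$ is positive definite. As $-V^{-1}A$ generates a substochastic semigroup, $\Gamma_t$ is entrywise nonnegative and $\Gamma_t\nu\le\mathbf 1$. Moreover,

$$\Gamma_tV\Gamma_t=\Gamma_{2t},\qquad\int_0^\infty\Gamma_t\,dt=A^{-1}.$$

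Finally, $\tilde A\succeq I$, because $\mathrm{tr}\,\tilde A^{-1}=\sum_i\nu_i(A^{-1})_{ii}\le1$.

Let $h$ denote column $j$ of $\Gamma_t$, and abbreviate $2\sum_j\nu_j\int_0^{1/\varepsilon}(\cdot)\,dt$ by $\int(\cdot)$. Then $\int hh^\top=\int_0^{2/\varepsilon}\Gamma_t\,dt$, so

$$(1-\varepsilon)A^{-1}\preceq\int hh^\top\preceq A^{-1}.\tag{5}$$

With each pair $(j,t)$ associate the numbers

$$D=\varepsilon^2+\Gamma_t(j,j),\qquad Z=\frac1D\sum_i\nu_ih_i^3,\qquad J=h^\top A\ln(1+h),$$

where the logarithm is taken entrywise. We claim that

$$\int\|h\|_\nu^2\le1,\qquad\int D\le3,\qquad\int Z\le2,\qquad\int J\le2\Lambda.\tag{6}$$

The first two bounds follow from (5), from $\int_0^\infty\Gamma_t\,dt=A^{-1}$, and from $c_A=1$.

For the third, use $\Gamma_t(i,j)^2\le\Gamma_t(i,i)\Gamma_t(j,j)$ to get

$$\sum_j\nu_jZ\le\sum_{i,j}\nu_i\nu_j\Gamma_t(i,j)\Gamma_t(i,i)\le\sum_i\nu_i\Gamma_t(i,i),$$

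and integrate over $t$.

For the fourth, let $\Phi(x)=\int_0^x\ln(1+y)\,dy$. Then $\frac{d}{dt}\sum_i\nu_i\Phi(h_i)=-J$. This sum is nonnegative. At $t=0$, where $h=e_j/\nu_j$, it is at most $\ln(1+1/\nu_j)$. Jensen's inequality now gives $\int J\le2\ln(1+K)$.

*The slices.* Fix $(j,t)$, and put $a_*=\varepsilon^2D$ and $b_*=D/\varepsilon^2\ge1$. Cut $[0,\infty)$ at $b_*,2b_*,4b_*,\dots$. Cut it also at $a_*,a_*/2,\dots$, stopping at the first value $a_0\le1$ of this sequence.

This produces a *central* interval $[a_*,b_*]$, a *bottom* interval $[0,a_0]$, and *dyadic* intervals $[a,2a]$. All dyadic intervals have $a>1/2$.

The slice of $h$ over $[a,b]$ is $g=\min(h,b)-\min(h,a)$. Finitely many slices are nonzero, and they sum to $h$. By Markov's inequality, the support of $g$ has measure

$$\sigma_g=\nu\{h>a\}\le\min\{1,\;1/a,\;DZ/a^3\}.$$

Define

$$J_g=\sum_{0\le i<k\le K}\omega_{ik}(h_i-h_k)\ln\frac{1+a+g_i}{1+a+g_k}.$$

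These numbers are nonnegative and sum to $J$. We have $|g_i-g_k|\le|h_i-h_k|$, and $\ln(1+x)$ has slope at least $1/(1+b)$ on $[a,b]$. Hence $g^\top Ag\le(1+b)J_g$, and

$$|g|\le\|g\|_\nu+\varepsilon^4\sqrt{\sigma_g(1+b)J_g/\Lambda}+\varepsilon^4\sqrt{\sigma_g}\,\|g\|_\infty.\tag{7}$$

For the central slice, $\sigma_g(1+b_*)\le2\varepsilon^{-4}$ and $\sigma_gb_*^2\le D\varepsilon^{-6}$. Thus

$$|g|\le\|h\|_\nu+\varepsilon^2\sqrt{2J/\Lambda}+\varepsilon\sqrt D.$$

For the other slices we use $\|g\|_\nu\le\sqrt{\sigma_g}\|g\|_\infty$. The right side is at most

- $\sqrt{a_*}$ for the bottom slice;
- $\sqrt a$ for a dyadic slice below $a_*$;
- $\sqrt{DZ/a}$ for a dyadic slice above $b_*$.

These bounds sum geometrically to $O(\varepsilon)(\sqrt D+\sqrt Z)$. Over the same slices,

$$\sum_g\sigma_g(1+b)\le2+4\sum_{\text{dyadic}}a\,\nu\{h>a\}\le2+8\sum_i\nu_ih_i\le10.$$

By the Cauchy–Schwarz inequality, their middle terms in (7) total at most $\varepsilon^4\sqrt{10J/\Lambda}$. Summing over all slices,

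$$\beta:=\sum_g|g|\le\|h\|_\nu+O(\varepsilon)\Big(\sqrt D+\sqrt Z+\sqrt{J/\Lambda}\Big).\tag{8}$$

Replace each nonzero slice $g$ by $q=g\sqrt{\beta/|g|}$. Then $\sum|q|^2=\beta^2$, and $\sum qq^\top\succeq hh^\top$ by the Cauchy–Schwarz inequality. Now integrate over $(j,t)$. The matrix inequality follows from (5). Minkowski's inequality, with (6) and (8), gives $\int\beta^2\le1+O(\varepsilon)$. ∎

### 5.2 Rounding by a determinant martingale

Sampling $\mathcal Q$ independently and applying a matrix Chernoff bound would cost a second factor $\log K$. The next lemma avoids it.

**Lemma 6** *Let $p_\alpha\in\mathbb R^K$ and $x_\alpha>0$ be finitely many vectors and rates, and let $F$ be positive definite. There are random nonnegative integers $n_\alpha$ such that, almost surely,*

$$\sum_\alpha n_\alpha p_\alpha p_\alpha^\top\succeq\sum_\alpha x_\alpha p_\alpha p_\alpha^\top-F,$$

*and, for every choice of numbers $z_\alpha\ge1$,*

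$$\mathbb E\prod_\alpha z_\alpha^{n_\alpha}\le\exp\Big(\sum_\alpha(z_\alpha-1)\,x_\alpha\,\big(1+p_\alpha^\top F^{-1}p_\alpha\big)\Big).$$

**Remark** The proof combines a moving barrier, as in [18], with the multiaffinity of determinants, as in [13] and in the Poisson designs of [19]. One-sided spectral rounding under linear constraints is studied in [20]. Recent work on sparsification also uses determinants truncated to the semidefinite cone [21] and comparisons with Poisson laws [22]. We need the tail bound above in order to control all $K$ rows at once.

**Proof:** Under $\mathbb P_z$, let $n_\alpha(t)$, $0\le t\le1$, be independent Poisson processes of rates $z_\alpha x_\alpha$. Put

$$X_t=F+\sum_\alpha\big(n_\alpha(t)-tx_\alpha\big)p_\alpha p_\alpha^\top,\qquad\Delta=\sum_\alpha(z_\alpha-1)x_\alpha p_\alpha p_\alpha^\top\succeq0.$$

The determinant of $X_1$ is affine in each $n_\alpha(1)$ separately. By independence, its conditional expectation at time $t$ is

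$$Y_t=\det\big(X_t+(1-t)\Delta\big).$$

Thus $Y_t$ is a $\mathbb P_z$-martingale.

Let $\tau$ be the first time at which $X_t$ is not positive definite, with $\tau=\infty$ if there is none. The path is right-continuous and its jumps are positive semidefinite. So on $\{\tau\le1\}$, the matrix $X_\tau$ is positive semidefinite and singular. Consequently $Y_\tau\ge0$, with equality when $z=\mathbf 1$. Optional stopping gives

$$\mathbb E_z\big[\det X_1\cdot\mathbb 1\{\tau>1\}\big]\le\det(F+\Delta),\tag{9}$$

with equality when $z=\mathbf 1$.

It follows that $\det X_1\cdot\mathbb 1\{\tau>1\}/\det F$ is a probability density with respect to $\mathbb P_{\mathbf 1}$. Take $n_\alpha=n_\alpha(1)$ under this tilted law. Then $X_1$ is positive definite almost surely, which is the first claim.

The density of $\mathbb P_z$ with respect to $\mathbb P_{\mathbf 1}$ is $\prod_\alpha z_\alpha^{n_\alpha(1)}e^{-(z_\alpha-1)x_\alpha}$. Hence (9) implies

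$$\mathbb E\prod_\alpha z_\alpha^{n_\alpha}\le e^{\sum_\alpha(z_\alpha-1)x_\alpha}\,\frac{\det(F+\Delta)}{\det F}.$$

The last ratio is at most $\exp\mathrm{tr}(F^{-1}\Delta)$, which gives the second claim. ∎

**Proof of Theorem 4:** Take $\mathcal Q$ from Lemma 5. Apply Lemma 6 with

$$x_q=\kappa(q)/\varepsilon^2,\qquad p_q=q/\sqrt{x_q},\qquad F=\varepsilon A^{-1}.$$

The definition of $\kappa$ gives $p_q^\top F^{-1}p_q\le\varepsilon$ and $\|p_q\|_\infty^2\le\varepsilon^2/\Lambda$. Let $P$ contain $n_q$ copies of the column $p_q$. Then $PP^\top\succeq(1-2\varepsilon)A^{-1}$.

Fix a task $i$. Lemma 5 gives $\sum_{q:\,q_i\ne0}x_q=O(\Lambda\varepsilon^{-10})$. Choose $z_q=2$ if $q_i\ne0$ and $z_q=1$ otherwise. By Markov's inequality, row $i$ has $O(\Lambda\varepsilon^{-10})$ nonzero entries except with probability $e^{-\Lambda}$.

Next choose $z_q=\exp(\lambda p_{q,i}^2)$ with $\lambda=\Lambda/\varepsilon$. The exponent is at most $\varepsilon$, so $z_q-1\le(1+\varepsilon)\lambda p_{q,i}^2$. By Markov's inequality again, except with probability $e^{-\Lambda}$,

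$$(PP^\top)_{ii}\le(1+\varepsilon)^2\sum_qq_i^2+\varepsilon\le1+O(\varepsilon).$$

The $2K$ exceptional events have total probability at most $1/2$. Choose an outcome avoiding them and divide $P$ by $\sqrt{1-2\varepsilon}$. Theorem 1 gives the price $1+O(\varepsilon)$, and dividing $\varepsilon$ by an absolute constant finishes the proof. ∎

## 6 Lower bounds

Rescaling rows preserves sparsity. By Theorem 1, it is therefore enough to rule out (2).

### 6.1 Graph matrices

**Theorem 7** *For all integers $K\ge2$ and $r\ge s\ge1$, there is an unweighted tree on $K$ tasks whose Laplacian $L$ satisfies*

$$\rho_s(I+KL)\ge2^{-12}\Big(1-\frac s{r+1}\Big)^4K^{1/r}.$$

The tree has $r+1$ scales, while a task can take part in groups of at most $s$ different sizes. At a missing scale, the larger groups are too few to do the work. The smaller groups can do it only with large coefficients.

**Proof:** Let $\delta=1-s/(r+1)$ and $B=\lfloor(K/2)^{1/r}\rfloor\ge K^{1/r}/4$. If $B<2$, the claim follows from $\rho\ge1$. Otherwise take the complete $B$-ary tree of height $r$, which has at most $K$ nodes, and attach the remaining tasks to its root. The word *leaf* will refer only to the $n=B^r$ leaves of the complete tree.

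We work with the rescaled matrix $A=I/K+L$. For every $f$, some node $j$ has $f_j^2\le\|f\|^2/K$. The Cauchy–Schwarz inequality along the path from $j$ to $i$ gives $f_i^2\le(2r+1)f^\top Af$. Hence $c_A\le2(r+1)$.

Let $P$ be $s$-sparse and satisfy (2). Restrict its columns $p$ to the leaves, and let $\sigma_p$ be their support sizes. Then

$$\sum_p\sigma_p\le sn,\qquad\sum_p\|p\|^2\le2\rho\,n(r+1).\tag{10}$$

Put $\theta=8/\delta$. Define the *level* of $p$ as the least $k\ge0$ with $\sigma_p\le\theta B^k$; it is at most $r$.

For $k=0,\dots,r$, a *$k$-block* is the set of $B^k$ leaves under a node of height $k$. A leaf is *$k$-free* if every column of level $k$ vanishes on it. A $k$-block is *good* if at least a $\delta/2$ fraction of its leaves are $k$-free. Let $\gamma_k$ be the number of good $k$-blocks, and $N_k$ the number of columns of level above $k$.

Each leaf is $k$-free for at least $\delta(r+1)$ values of $k$. For each $k$, the blocks that are not good contain at most $\delta n/2$ such leaves. Therefore

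$$\sum_k\gamma_kB^k\ge\frac{\delta n(r+1)}2.$$

On the other hand,

$$\sum_kN_kB^k=\sum_p\;\sum_{k\ge0:\ \theta B^k<\sigma_p}B^k\le\frac2\theta\sum_p\sigma_p\le\frac{\delta n(r+1)}4.$$

Subtracting,

$$\sum_k(\gamma_k-N_k)B^k\ge\delta n(r+1)/4.\tag{11}$$

Fix $k$. For a good block $X$, let $y_X$ be the uniform probability vector on its $k$-free leaves. Given coefficients $a=(a_X)$, put $y=\sum_Xa_Xy_X$. Let $f$ equal $a_X$ on the whole subtree belonging to $X$, and zero elsewhere. Then $y^\top f=\|a\|^2$ and $f^\top Af\le2\|a\|^2$. Consequently

$$\sum_p(p^\top y)^2\ge y^\top A^{-1}y\ge\frac{(y^\top f)^2}{f^\top Af}\ge\frac{\|a\|^2}2.\tag{12}$$

Columns of level $k$ are orthogonal to $y$. So are all columns of higher level, provided $a$ lies in a suitable subspace of dimension at least $\gamma_k-N_k$. Summing (12) over an orthonormal basis of this subspace gives

$$\frac{\gamma_k-N_k}2\le\sum_{\mathrm{level}(p)<k}\sum_X(p^\top y_X)^2\le\frac4{\delta^2B^{2k}}\sum_{\mathrm{level}(p)<k}\sigma_p\|p\|^2.$$

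Multiply by $B^k$ and sum over $k$, using $\sum_{k>\mathrm{level}(p)}\sigma_pB^{-k}\le2\theta/B$. By (10) and (11),

$$\frac{\delta n(r+1)}8\le\frac{8\theta}{\delta^2B}\cdot2\rho\,n(r+1).$$

Thus $\rho\ge\delta^4B/2^{10}\ge2^{-12}\delta^4K^{1/r}$. ∎

**Corollary 8** *For all $K\ge2$ and $s\ge1$,*

$$\max\Big\{\frac{K^{1/s}}{2^{12}(s+1)^4},\ \frac{K^{1/(2s)}}{2^{16}}\Big\}\le\rho_s(K)\le18s^2K^{1/s}.$$

*For each fixed $\rho>1$, the least $s$ with $\rho_s(K)\le\rho$ is $\Theta(\log K)$ as $K\to\infty$.*

**Proof:** Use Theorem 7 with $r=s$ and with $r=2s$, together with Theorems 2 and 4. ∎

### 6.2 General interaction matrices

The sign pattern of a graph matrix cannot be dropped from our upper bounds.

**Theorem 9** *There is an absolute constant $c>0$ with the following property. For all $K\ge2$ and $\rho\ge1$, there is a symmetric positive definite $A$ of order $K$ such that every matrix $\rho$-competitive with $A$ has a row with at least $cK/(\rho\ln(2\rho))^2$ nonzero entries.*

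**Proof:** Let $r=\lfloor K/(C\rho\ln(2\rho))\rfloor$, where $C$ is a large absolute constant. If $r=0$ the claim is trivial for small $c$.

We use the following bound [23, Theorem 4.6.1]. With probability at least $1-2e^{-t^2}$, the singular values of an $n\times r$ matrix of independent random signs lie within $C_0(\sqrt r+t)$ of $\sqrt n$. Apply it to a $K\times r$ matrix and, with a union bound, to all its $r\times r$ submatrices. We obtain a matrix $\Phi$ with entries $\pm r^{-1/2}$ such that

$$\Phi^\top\Phi\succeq\frac K{4r}I,\qquad\|\Phi^\top p\|^2\le C_1\ln(eK/r)\,\|p\|^2$$

for all $p$ with at most $r$ nonzero entries. Here $C_0$ and $C_1$ are absolute. Set $A=(I+\Phi\Phi^\top)^{-1}$, so that $c_A=2$.

Suppose that an $s$-sparse $P$ satisfies (2) with $s\le r^2/(2K)$. At most $r/2$ of its columns have more than $r$ nonzero entries. Let $\Pi$ project onto the subspace of the range of $\Phi$ orthogonal to those columns. Then $\Pi$ has rank at least $r/2$, and $\Phi\Phi^\top\succeq\frac K{4r}\Pi$. Hence

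$$\frac K8\le\mathrm{tr}(\Pi A^{-1})\le\mathrm{tr}(\Pi PP^\top)\le\frac{4r}K\,C_1\ln(eK/r)\cdot2\rho K.$$

This says that $K/r\le64C_1\rho\ln(eK/r)$, which is false when $C$ is large. Thus $s>r^2/(2K)$, as required. ∎

## 7 Conclusions and open problems

We have determined how the mistake bound of the multitask Perceptron degrades, on the worst weighted graph, when each task is confined to $s$ shared vectors. The loss is of order $K^{1/s}$ for fixed $s$. Order $\log K$ vectors are necessary for any constant loss and sufficient for any fixed factor above one.

Several questions remain. First, the bounds of Corollary 8 differ by a polynomial in $s$, which matters when $s$ is slightly below $\log K$. Second, Theorem 4 is an existence result: we have not analyzed the time needed to find $P$, nor optimized the dependence on $\varepsilon$. Third, Theorem 7 uses the strongly coupled matrix $I+KL$, and unweighted matrices $I+L$ may admit a better trade-off. Finally, our lower bounds apply to Perceptrons with a fixed sharing matrix and to the full bound (1). We do not know whether they persist for separable sequences alone, or for algorithms that rearrange the sharing as data arrive.
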